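# Lower Bounds for the Finite Exchange Algorithms of Cheney and Goldstein

Claude

*Autonomous unpublished manuscript*

**§ 1. Introduction.** This paper concerns the number of cycles which exchange algorithms may spend on the following problem: given $m$ affine functions $R^i(x)=[A^i,x]-b_i$ on $E_n$, minimize

$$F(x)=\max_{1\le i\le m}R^i(x).$$

Cheney and Goldstein [*1*] treat it by three finite methods, their Algorithms II, V and VI. Each carries a set of $n+1$ indices from cycle to cycle, and each terminates because no set can recur. This argument bounds the number of cycles only by $O(m^{n+1})$. We show that little more is true.

For every $n\ge2$ and $m\ge 3(n+1)$, Algorithms II and V can require at least

$$(5e)^{-(n+1)}\binom{m}{n+1}$$

cycles (§ 7). Their worst case for fixed $n\ge2$ therefore has the exact order $m^{n+1}$, although for $n=1$ Algorithm II makes at most $m$ exchanges. Algorithm VI adds an exact line search and supplies monotone upper and lower bounds for the minimum. We prove that, with two more variables, it can be made to retrace any run of Algorithm II which is free of ties, while its two bounds remain almost stationary (§ 9). For fixed $n\ge4$ it can thus require on the order of $m^{n-1}$ cycles (§ 10). Its exact exponent, which lies between $n-1$ and $n+1$, is not determined here.

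The examples satisfy the Haar and normality conditions of [*1*], and they carry over to the Tchebycheff solution of inconsistent linear equations (§ 11). Throughout, arithmetic is exact, the data are unrestricted real numbers, and the starting data form part of the example.

Algorithm II is essentially the exchange method of Stiefel [*2*], and is known to be the simplex method applied to a dual program [*3*]. Slow examples for the simplex method begin with Klee and Minty [*4*]. The deformed products of Amenta and Ziegler [*5*] give paths of order $m^{\lfloor d/2\rfloor}$ on polytopes with $m$ facets and fixed dimension $d$. In our problem it is the number of equations which is fixed, and the dimension $m-n-1$ of the polytope grows. For such polytopes, longest monotone paths with no prescribed rule are studied in [*6*, *7*], and random pivoting in [*8*]. Drezner [*9*] obtained linear and at least quadratic complexities for an exchange algorithm on certain convex minimax problems. The nearest result known to us is that of Fukuda and Kaluzny [*10*]: the least-index criss-cross method can take on the order of $m^d$ pivots on $m$ inequalities in $d$ variables. That method need not preserve feasibility or improve its objective, and it disregards the sizes of the residuals.

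Two of our devices are borrowed from this literature. The product in § 4 is in the tradition of [*4*, *5*, *10*], and the use of scaling to steer a largest-coefficient rule comes from [*4*]. Starting from one variable, these devices give only the exponent $n$. The last factor $m$ comes from the planar example of § 6, in which a run of quadratic length is repeatedly returned to its beginning.

**§ 2. Nomenclature.** A *system* is a finite family of affine functions on $E_n$, called its *rows*. The *Haar condition* asks that any $n$ of the gradients $A^i$ be linearly independent. The *normality condition* asks the same of any $n+2$ of the vectors $(A^i,1,b_i)$. A system meeting both is termed *general*. For a set $I$ of rows we put $F_I=\max_{i\in I}R^i$.

A *reference* is a set $I$ of $n+1$ rows whose gradients span $E_n$ and satisfy a relation $\sum\lambda_iA^i=0$ with all $\lambda_i>0$. If $\sum\lambda_i=1$, the function $\sum\lambda_iR^i$ is a constant $s(I)$, the *level* of $I$. There is exactly one point $z(I)$, the *vertex* of $I$, at which the rows of $I$ agree. Their common value there is $s(I)$, and $z(I)$ is the unique minimizer of $F_I$. In particular $F\ge s(I)$.

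On a general system the algorithms of [*1*, §§ 17, 23, 25] act as follows.

*Algorithm II* holds a reference $I$ and finds a row $j$ which is largest at $z(I)$. It stops if $R^j(z(I))=s(I)$. Otherwise it adjoins $j$, minimizes $F_{I\cup\{j\}}$, and discards the row of $I$ which is least at the minimizer.

*Algorithm V* allows side conditions. When there are none, it makes the same exchange but may bring in any row exceeding $s(I)$ at $z(I)$.

*Algorithm VI* holds a reference $I$ and a point $x$. With $J$ the set of rows largest at $x$, it finds the minimizer $z$ of $F_{I\cup J}$, and stops if $z=x$. Otherwise the new point minimizes $F$ on the ray from $x$ through $z$, and the new reference consists of those rows of $I\cup J$ which are largest at $z$. Its bounds for $\min F$ are $F(x)$ and $s(I)$.

A *run* of length $N$ is a sequence of references $I_0,\dots,I_N$ such that, for each $\nu<N$, a single row $j_\nu$ of the system is largest at $z(I_\nu)$, and

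$$j_\nu\in I_{\nu+1}\subset I_\nu\cup\{j_\nu\}.$$

A *track* of length $N$ consists of references $I_0,\dots,I_N$ and points $x_0,\dots,x_N$ with the following properties. Here $J_\nu$ is the set of rows largest at $x_\nu$, and $1\le\nu\le N$.

(i) $J_0$ has one member.

(ii) $I_\nu\subset I_{\nu-1}\cup J_{\nu-1}$, and the other rows of this union are less than $s(I_\nu)$ at $z(I_\nu)$.

(iii) $x_\nu$ is interior to the segment from $x_{\nu-1}$ to $z(I_\nu)$, and $J_\nu$ has two members, one strictly increasing and one strictly decreasing along this segment.

An integer $k\ge1$ is fixed in §§ 3–6. Given an affine function $\varphi$, the step from $I_\nu$ to $I_{\nu+1}$ of a run is called a *tick* of $\varphi$ if, for some integer $i$ with $0\le i<k$,

$$|\varphi(z(I_\nu))-i|<\tfrac1{10},\qquad |\varphi(z(I_{\nu+1}))-(i+1)|<\tfrac1{10}.$$

**§ 3. Lemmas.** *A.* Let $I$ be a reference and let $R^j(z(I))>s(I)$. Suppose that $I'$ is a reference with $j\in I'\subset I\cup\{j\}$. Then $s(I')>s(I)$, and the discarded row is less than $s(I')$ at $z(I')$. Consequently $z(I')$ is the unique minimizer of $F_{I\cup\{j\}}$, and $I'$ is uniquely determined.

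*Proof.* Let $\lambda$ and $\lambda'$ be the normalized weights of $I$ and $I'$, and let $h$ be the discarded row. Evaluation at $z(I)$ gives $s(I')=\sum\lambda_i'R^i(z(I))>s(I)$. Evaluation at $z(I')$ gives

$$s(I)=(1-\lambda_h)s(I')+\lambda_hR^h(z(I')),$$

whence $R^h(z(I'))<s(I')$. Thus $F_{I\cup\{j\}}$, which majorizes $F_{I'}$, agrees with it at its unique minimizer, and $I'$ is the set of rows of $I\cup\{j\}$ largest there.

Under the Haar condition such an $I'$ always exists. This is the exchange theorem [*1*, § 10].

*B.* If a system of at most $m$ rows has a run of length $N$, then on some general system of exactly $m$ rows Algorithm II, suitably started, performs at least $N$ cycles. The same holds for tracks and Algorithm VI. In neither case is there any choice in these cycles. The levels, the values $F(x_\nu)$ and the minimum of $F$ may be kept as near to their original values as we please.

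*Proof.* First adjoin constant rows lying below $\min F$ until there are $m$ rows. Under a small change of the coefficients a reference remains a reference, and its vertex and level vary continuously. A run is defined by strict inequalities and so persists. A track persists with the same $x_0$ and the same references: by induction, $x_\nu$ varies continuously, being the point of a segment at which two rows of different slopes agree. The minimum of $F$ varies continuously because the presence of a reference keeps the sublevel sets uniformly bounded.

The general systems are dense, since they are defined by the non-vanishing of finitely many non-zero polynomials. On such a system Algorithm II follows a run by Lemma A. Algorithm VI follows a track, since (ii) identifies $z$ and the new reference, while (iii) makes $x_\nu$ a strict local minimizer of the convex function $F$ on the ray.

*C.* For $0\le i<k$ define

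$$\tau_i(t)=k\,5^{k-i}\left(i+\tfrac12-t\right).$$

Let $\gamma_0,\dots,\gamma_{2k}$ denote, in this order, the constant functions $0,1,\dots,k$ and the functions $\tau_0,\dots,\tau_{k-1}$. If $|t-i|<\frac1{10}$, then $\tau_i(t)$ is strictly the largest of the numbers $\gamma_j(t)$. If $|t-(i+1)|<\frac1{10}$, then $\tau_i(t)<0$.

*Proof.* In the first case $\tau_i(t)>0.4\,k\,5^{k-i}\ge2k$. The functions $\tau_h$ with $h<i$ are negative at $t$, and for $d\ge1$

$$\tau_{i+d}(t)<k\,5^{k-i}\,5^{-d}(d+0.6)\le0.32\,k\,5^{k-i}.$$

The second assertion is immediate.

**§ 4. Lemma.** Let a system of $m$ rows on $E_n$ have a run containing $M$ ticks of an affine function. Then some system of $m+2k+1$ rows on $E_{n+1}$ has a run containing at least $kM$ ticks of an affine function.

*Proof.* Let the run be $I_0,\dots,I_N$, with vertices $z_\nu$ and levels $s_\nu$, and let $\varphi$ be the function. Put $g_j=\gamma_j\circ\varphi$. After adding a small constant to $\varphi$, we may assume that for each $\nu$ the numbers $g_j(z_\nu)$ are distinct. With a new variable $y$, take the rows

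$$R^i(x)+\varepsilon y\quad(1\le i\le m),\qquad S^j=\Lambda^{2k+1-j}\bigl(g_j(x)-y\bigr)\quad(0\le j\le2k).$$

Denote by $(\nu,j)$ the set consisting of $S^j$ and the rows arising from $I_\nu$.

Fix $\varepsilon>0$ so small that for all $\nu$ and $j$ we can write $-\varepsilon\nabla g_j=\sum_{i\in I_\nu}\mu_iA^i$ with $\mu_i>0$ and $\sum\mu_i=1$. Then

$$\sum\mu_i(A^i,\varepsilon)+\varepsilon(\nabla g_j,-1)=0.$$

The vectors $(A^i,\varepsilon)$, $i\in I_\nu$, span $E_{n+1}$, so $(\nu,j)$ is a reference. At its vertex $x=z_\nu$ and $S^j=s_\nu+\varepsilon y$. Hence $y\to g_j(z_\nu)$ as $\Lambda\to\infty$.

For large $\Lambda$ there are accordingly two cases. If some $g_h(z_\nu)$ exceeds $g_j(z_\nu)$, the single largest row at the vertex is $S^h$ for the least such $h$, and the next reference is $(\nu,h)$. If none does, all $S^h$ with $h\ne j$ tend to $-\infty$. For $\nu<N$ the single largest row is then the one arising from $j_\nu$, and the next reference is $(\nu+1,j)$. Starting from $(0,0)$, we obtain a run which passes through every $\nu$ and remains there until $g_j(z_\nu)$ is maximal.

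Suppose that the old step from $I_\nu$ to $I_{\nu+1}$ is a tick, with integer $i$. By § 3C the new run leaves $\nu$ with $\gamma_j=\tau_i$, and then $g_j(z_{\nu+1})<0$. Its next references are therefore

$$(\nu+1,0),\ (\nu+1,1),\ \dots,\ (\nu+1,k).$$

For large $\Lambda$ these furnish $k$ ticks of the function $y$. Different old ticks furnish different steps. Q.E.D.

**§ 5. Lemma.** Let $f_1,\dots,f_m$ be affine functions on $E_2$, all negative at some one point. Assume that any two of their gradients are independent and that no three of the functions have a common zero. Define the *corner* of a reference to be the common zero of its first two members. Put $R^i=\Lambda^{m-i}f_i$. For all large $\Lambda$ the following statements hold.

(i) If some $f_j$ is positive at the corner of $I$, then the first such $j$ gives the single largest row $R^j$ at $z(I)$.

(ii) If the last member of $I'$ precedes the last member of $I$, then $s(I')<s(I)$.

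Moreover $z(I)$ tends to the corner of $I$ as $\Lambda\to\infty$.

*Proof.* The references do not depend on $\Lambda$, and they are finite in number. Let $I=\{a,b,c\}$ with $a<b<c$, and let $q$ be its corner. The vertex satisfies

$$f_a=\Lambda^{a-c}f_c,\qquad f_b=\Lambda^{b-c}f_c,$$

and therefore tends to $q$. Some positive combination of $f_a,f_b,f_c$ is constant, and the constant is negative by hypothesis. Thus $f_c(q)<0$, and

$$s(I)=\Lambda^{m-c}\bigl(f_c(q)+o(1)\bigr).$$

This proves (ii), and shows that the rows of $I$ are negative at $z(I)$. No other $f_i$ vanishes at $q$. In (i), therefore, the rows preceding $j$ are negative at $z(I)$. The row $R^j$ is positive and of order $\Lambda^{m-j}$, and the later rows are of lower order.

**§ 6. Example.** There is a system of $6k+3$ rows on $E_2$ which has a run containing at least $k^3$ ticks of an affine function.

*Proof.* With coordinates $(u,v)$ and a small $\delta>0$, define

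$$
\begin{aligned}
V_j&=\delta^2\gamma_j(u/\delta)-v &&(0\le j\le2k),\\
U_i&=i\delta-u &&(0\le i\le k),\\
T_j&=k+1-u-v+\delta\bigl((2j+1)(v-u)-j(j+1)\bigr) &&(0\le j\le k),\\
G_l&=u+v-(k+1+l)-2\delta l(v-u) &&(1\le l\le k),\\
H_l&=v-u-l+\tfrac12 &&(1\le l\le k).
\end{aligned}
$$

Arrange these functions in the order

$$V_0,\dots,V_{2k},\quad U_0,\dots,U_k,\quad T_0,\dots,T_k,\quad G_k,H_k,G_{k-1},H_{k-1},\dots,G_1,H_1.$$

The functions $V,U,T$ will be called *constraints*, and $\Pi$ denotes the region where no constraint is positive. As $\delta\to0$, the five families tend coefficientwise to

$$-v,\qquad -u,\qquad k+1-u-v,\qquad u+v-(k+1+l),\qquad v-u-l+\tfrac12.$$

Hence $\delta$ may be fixed so that the following statements hold.

(a) All the functions are negative at the point where $u=v$ and $u+v=k+\frac32$.

(b) Every triple of type $\{V,U,G\}$ or $\{V,G,H\}$ is a reference. Indeed, the limiting gradients satisfy $\nabla V+\nabla U+\nabla G=0$ and $2\nabla V+\nabla G+\nabla H=0$.

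(c) Every reference contains a $G$, since all other gradients have negative inner product with $(2,1)$. No triple of type $\{U,G,H\}$ is a reference, since its gradients have positive inner product with $(-1,2)$.

(d) The triple $\{T_{l-1},T_l,G_l\}$ is a reference. At its corner $a_l$ the remaining constraints are negative, and the first positive function is $H_l$. To see this, note that $\nabla T_{l-1}+\nabla T_l+2\nabla G_l=0$, and that $a_l$ is given by $v-u=l$, $u+v=k+1+\delta l^2$. There

$$T_j=-\delta(l-j)(l-j-1),\qquad H_j=l-j+\tfrac12,$$

while $G_j\to-j$ and both coordinates have positive limits.

(e) Every $T_j$ is negative on the part of the line $G_l=0$ where $U_0\le0$ and $V_0\le0$. This part is a bounded segment on which $T_j\to-l$.

(f) Let $l\ge2$. At the corner of $\{V_j,G_l,H_l\}$, which tends to $(k+1+l,0)$, the first positive function among the $G$'s and $H$'s is $G_{l-1}$. At the corner of $\{V_j,H_l,G_{l-1}\}$, which tends to $(\frac12-l,0)$, the function $U_0$ is positive.

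Now perturb the coefficients so that the hypotheses of § 5 hold. The perturbation is to be small enough to preserve (a)–(f), to preserve the strict inequalities used in (1) below, and to change $v/\delta^2$ by less than $\frac1{20}$ at the corners occurring there. Then apply § 5 with $\Lambda$ large.

By the exchange theorem, a run continues as long as some function is positive at the current corner, and the first such function enters. By § 3A no reference recurs, and to identify the next reference it suffices to exhibit one within the old reference and the entering row which contains the latter. By § 5 (ii) the last member of the reference never moves to an earlier place.

We follow the run from a reference of the form $\{V_j,U_0,G_l\}$ through four stages.

(1) *The run makes $k^2$ ticks of $v/\delta^2$.* Before perturbation, the corner of $\{V_j,U_i,G_l\}$ is $(i\delta,\delta^2\gamma_j(i))$. Let $i<k$. Unless $\gamma_j=\tau_i$, the function $V$ belonging to $\tau_i$ is positive at this corner, by § 3C. Some $V$ then enters, and by (b) it replaces $V_j$. Since no reference recurs, we arrive at $\gamma_j=\tau_i$.

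At that corner the other $V$'s and $U_0,\dots,U_{i-1}$ are negative, and $U_{i+1}$ is positive. So $U_{i+1}$ replaces $U_i$. Since $\tau_i(i+1)<0$, the functions $V_0,V_1,\dots,V_k$ now enter in succession, and this gives $k$ ticks. The same happens for each $i=0,\dots,k-1$, and the stage ends at $\{V_k,U_k,G_l\}$.

(2) *The corner moves to $a_l$.* As long as the corner lies outside $\Pi$, a constraint enters, and $G_l$ remains by (c). We thus reach a reference, consisting of $G_l$ and two constraints, whose corner lies in $\Pi$. A positive combination of these three functions is constant, so that corner is the unique minimizer of $G_l$ on $\Pi$. By (d) the same is true of $a_l$. The corner is therefore $a_l$, and $H_l$ enters. If $l=1$, we stop here.

(3) *The function $G_{l-1}$ replaces $G_l$.* Again constraints enter until the corner lies in $\Pi$. Meanwhile $G_l$ remains by (c), and $H_l$ remains because it is the last member. We reach a reference $\{f,G_l,H_l\}$ whose corner lies in $\Pi$ and satisfies $f=G_l=0$. The constraint $f$ is not a $T$, by (e), and not a $U$, by (c). So it is some $V_j$. By (f), $G_{l-1}$ enters, and by (b) the new reference is $\{V_j,H_l,G_{l-1}\}$.

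(4) *The function $U_0$ returns.* By (f), $U_0$ is positive at the corner of every reference of this last form. The entering function is thus a $V$ or $U_0$. In the first case the form is preserved, by (b). Eventually, then, $U_0$ enters, and by (b) the reference takes the form $\{V_j,U_0,G_{l-1}\}$.

Starting from $\{V_0,U_0,G_k\}$, the run therefore passes through stage (1) for each of $l=k,k-1,\dots,1$. It contains at least $k^3$ ticks. Q.E.D.

**§ 7. Theorem.** Let $n\ge2$, $k\ge1$ and $m\ge(n+1)(2k+1)$. There is a general system of $m$ rows on $E_n$ on which Algorithm II, started from a suitable reference, performs at least $k^{n+1}$ cycles. Consequently, for $n\ge2$ and $m\ge3(n+1)$, the greatest number $N(m,n)$ of exchanges which it can make on a general system satisfies

$$(5e)^{-(n+1)}\binom m{n+1}\le N(m,n)<\binom m{n+1}.$$

The same bounds hold for Algorithm V, even when it always selects the largest residual.

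*Proof.* Apply § 4 to the example of § 6, $n-2$ times in succession. The result is a system of

$$6k+3+(n-2)(2k+1)=(n+1)(2k+1)$$

rows on $E_n$ with a run containing at least $k^{n+1}$ ticks. The first assertion follows from § 3B.

For the second, take $k$ as large as $m$ permits. Then $m<(n+1)(2k+3)\le5k(n+1)$, and so

$$\binom m{n+1}\le\left(\frac{em}{n+1}\right)^{n+1}\le(5e)^{n+1}k^{n+1}.$$

The upper bound holds because no reference recurs. The same run is admissible for Algorithm V, which also never repeats a reference [*1*, § 24].

**§ 8. Remarks.** *A.* The hypothesis $n\ge2$ is necessary: for $n=1$, Algorithm II makes at most $m$ exchanges.

*Proof.* A reference consists of one increasing and one decreasing row. Let an increasing row $j$ enter at the vertex $\xi$, so that $R^j(\xi)=F(\xi)$. While it remains, each vertex $z$ satisfies $R^j(z)\le\min F\le R^j(\xi)$, and hence $z\le\xi$. The increasing row which replaces it exceeds $R^j$ at such a $z$ but not at $\xi$, and so has smaller slope. Thus no increasing row enters twice. The decreasing rows behave symmetrically.

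*B.* For a general system consider the program

$$\text{maximize }-\sum b_i\lambda_i\quad\text{subject to}\quad\sum\lambda_iA^i=0,\quad\sum\lambda_i=1,\quad\lambda\ge0.$$

Its feasible bases are the references, and all are non-degenerate. On the feasible set the objective equals $s(I)+\sum\lambda_j\bigl(R^j(z(I))-s(I)\bigr)$, so that Algorithm II is Dantzig's largest-coefficient rule. By § 7, for every $r\ge3$ this rule can take $k^r$ pivots on a non-degenerate program with $r$ equations and $r(2k+1)$ non-negative variables, even when one of the equations is $\sum\lambda_i=1$. For fixed $r$ this is a constant fraction of all the sets of $r$ columns.

**§ 9. Theorem.** Let a system of $m$ rows on $E_n$ have a run of length $N\ge1$, and let $0<\kappa<\frac14$. Then some system of $2m+4$ rows on $E_{n+2}$ has a track of length $2N-1$. The maximum $F^*$ of its rows has minimum value $-\frac12$, while throughout the track

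$$-\kappa<F^*(x_\mu)<0,\qquad -1<s(I^*_\mu)<-1+\kappa,$$

where $x_\mu$ and $I^*_\mu$ are the points and references of the track.

*Proof.* The first new variable makes the vertices alternate between the two sides of a slab, whose walls will stop each line search at a suitable place. The second ensures that the searches descend until they meet a wall. There are four parts.

(1) *Normalization.* Let the run be $I_0,\dots,I_N$, with vertices $z_\nu$, levels $s_\nu$ and entering rows $j_\nu$. Let $j_{-1}$ be any member of $I_0$. We have $s_0<\dots<s_N\le\min F$. Subtract from all rows a number strictly between $s_{N-1}$ and $s_N$, and multiply them by a large constant. We may thus assume that

$$s_\nu<0\quad(\nu<N),\qquad F>1\ \text{ everywhere}.$$

Choose $\rho>0$ so that, for each $\nu<N$, row $j_\nu$ is the single largest row at all points within distance $\rho$ of $z_\nu$. Let $Y$ be the convex hull of $z_0,\dots,z_{N-1}$, and $d$ its diameter. Choose $\eta\in(0,1)$ so that

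$$\eta F<\tfrac12\ \text{ on }Y,\qquad 2\eta(1+|s_0|)\,d<\rho.$$

(2) *Doubling the run.* On $E_{n+1}$, with points $\xi=(y,u)$, put

$$P^i=R^i(y)+\varepsilon u,\qquad Q^i=(1+\eta)R^i(y)-(1-\varepsilon)u,$$

and let $\Phi$ be the maximum of these $2m$ functions. For $0\le\nu<N$ define

$$B_{2\nu}=\{P^i:i\in I_\nu\}\cup\{Q^{j_{\nu-1}}\},\qquad B_{2\nu+1}=\{P^i:i\in I_\nu\}\cup\{Q^{j_\nu}\}.$$

Fix $\varepsilon\in(0,1)$ so small that every vector $-\varepsilon(1-\varepsilon)^{-1}(1+\eta)A^j$ is interior to the convex hull of the gradients of each $I_\nu$. As in § 4, the sets $B_\mu$ are then references. Since $j_{\nu-1}\in I_\nu$, their vertices are

$$\zeta_{2\nu}=(z_\nu,\ \eta s_\nu),\qquad\zeta_{2\nu+1}=\bigl(z_\nu,\ (1+\eta)F(z_\nu)-s_\nu\bigr).$$

Thus $u<0$ at the even vertices and $u>1$ at the odd ones.

Put $g_{2\nu}=Q^{j_\nu}$ and $g_{2\nu+1}=P^{j_\nu}$. The row $g_\mu$ exceeds the level of $B_\mu$ at $\zeta_\mu$, and for $\mu<2N-1$ the reference $B_{\mu+1}$ arises from $B_\mu$ by bringing in $g_\mu$. By § 3A the discarded row lies below the new level at $\zeta_{\mu+1}$.

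(3) *The walls.* Let $Z$ be the convex hull of the $\zeta_\mu$. Choose $C$ so that all $|P^i|$ and $|Q^i|$ are at most $C-1$ on $Z$. Introduce two further functions, $-\Lambda u$ and $\Lambda(u-1)$, and let $W_\mu$ denote the first for even $\mu$ and the second for odd $\mu$. Take $\Lambda>2C/\eta$ so large that, for all $\mu$,

$$W_\mu(\zeta_\mu)>C,\qquad W_{\mu+1}(\zeta_\mu)<-C.$$

Let $\xi_0=(z_0,\eta/2)$. This point lies in $Z$, and both walls are below $-C$ there. Suppose that $\xi_{\mu-1}\in Z$ has been found, with $W_\mu(\xi_{\mu-1})<-C$. By continuity there is a point

$$\xi_\mu=\sigma_\mu\xi_{\mu-1}+(1-\sigma_\mu)\zeta_\mu,\qquad0<\sigma_\mu<1,$$

at which $W_\mu=\Phi$. Write $\xi_\mu=(y_\mu,u_\mu)$. Since $|\Phi|<C$ on $Z$, the number $u_\mu$ is within $\eta/2$ of $0$ for even $\mu$, and within $\eta/2$ of $1$ for odd $\mu$. Hence $W_{\mu+1}(\xi_\mu)<-\Lambda/2<-C$, and the construction continues up to $\mu=2N-1$.

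For $\nu\ge1$,

$$\sigma_{2\nu}=\frac{u_{2\nu}-\eta s_\nu}{u_{2\nu-1}-\eta s_\nu}\le2\eta(1+|s_0|).$$

So $y_{2\nu}$ is within $\rho$ of $z_\nu$, and this is trivially true for $\nu=0$. The same holds for $y_{2\nu+1}$, which lies on the segment from $y_{2\nu}$ to $z_\nu$. At both points, therefore, $\Phi$ can be attained only by $P^{j_\nu}$ or $Q^{j_\nu}$, and there

$$Q^{j_\nu}-P^{j_\nu}=\eta F(y)-u.$$

This difference is positive at $\xi_{2\nu}$, where $u\le\eta/2$ and $F>1$. It is negative at $\xi_{2\nu+1}$, where $u>\frac12>\eta F$. Thus among all $2m+2$ functions, $g_0$ alone is largest at $\xi_0$, and exactly $g_\mu$ and $W_\mu$ are largest at $\xi_\mu$ for $\mu\ge1$.

(4) *The track.* To each of these $2m+2$ functions $g$ associate the linear function $g^*$ on $E_{n+2}$ determined by

$$g^*(w\xi,w)=w\,\bigl(g(\xi)-C\bigr),$$

where $w$ is the last coordinate. The required system consists of the functions $g^*$, the function $D=\kappa w-1$, and the constant $-\frac12$. At $(\xi_0,1)$ every row but the constant is below $-\frac12$, so $\min F^*=-\frac12$.

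Let $I_\mu^*$ consist of $D$ and the rows $g^*$ with $g\in B_\mu$. If $c_\mu$ is the level of $B_\mu$, the weights of $B_\mu$ combine these $g^*$ into $(c_\mu-C)w$, and $c_\mu-C\le-1$. This gives a positive relation with the gradient of $D$. The gradients span $E_{n+2}$, because those of $B_\mu$ span $E_{n+1}$ and that of $D$ lies along the last axis. So $I_\mu^*$ is a reference. Its vertex and level are

$$z(I_\mu^*)=\omega_\mu(\zeta_\mu,1),\qquad s(I^*_\mu)=\kappa\omega_\mu-1,\qquad\text{where }\ \omega_\mu=\frac1{\kappa+C-c_\mu}\in(0,1).$$

The levels therefore lie in the stated interval.

Let $x_0=w_0(\xi_0,1)$ with $w_0>0$. Given $x_{\mu-1}=w_{\mu-1}(\xi_{\mu-1},1)$, determine $t\in(0,1)$ from

$$(1-t)\,w_{\mu-1}(1-\sigma_\mu)=t\,\omega_\mu\sigma_\mu,$$

and put $x_\mu=(1-t)x_{\mu-1}+t\,z(I_\mu^*)$. Then

$$x_\mu=w_\mu(\xi_\mu,1),\qquad 0<w_\mu=\frac{(1-t)\,w_{\mu-1}}{\sigma_\mu}<\frac{w_{\mu-1}}{\sigma_\mu}.$$

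The $\sigma_\mu$ do not depend on $w_0$. Hence all the $w_\mu$ tend to $0$ with $w_0$.

For small $w_0$, the greatest of the $g^*$ at $x_\mu$ has the value $w_\mu(\Phi(\xi_\mu)-C)\in(-\kappa,0)$, which exceeds both $D(x_\mu)$ and $-\frac12$. This gives the bounds on $F^*(x_\mu)$. By (3) it also gives

$$J_0=\{g_0^*\},\qquad J_\mu=\{g_\mu^*,W_\mu^*\}\quad(\mu\ge1).$$

In particular condition (i) of § 2 holds.

For (ii), the rows of $I^*_{\mu-1}\cup J_{\mu-1}$ outside $I_\mu^*$ come from the row discarded from $B_{\mu-1}$ and, if $\mu\ge2$, from $W_{\mu-1}$. Both are less than $c_\mu$ at $\zeta_\mu$, by (2) and (3). The corresponding rows are thus less than $\omega_\mu(c_\mu-C)=s(I_\mu^*)$ at $z(I_\mu^*)$.

For (iii), the increment of $g^*$ from $x_{\mu-1}$ to $z(I_\mu^*)$ is

$$\omega_\mu\bigl(g(\zeta_\mu)-C\bigr)-w_{\mu-1}\bigl(g(\xi_{\mu-1})-C\bigr).$$

For small $w_0$ this is negative when $g=g_\mu$, since $g_\mu(\zeta_\mu)\le C-1$. It is positive when $g=W_\mu$, since $W_\mu(\zeta_\mu)>C$. Q.E.D.

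**§ 10. Theorem.** Let $n\ge4$, $k\ge1$, $m\ge2(n-1)(2k+1)+4$ and $0<\theta<1$. There exist a general system of $m$ rows on $E_n$, a starting point and a starting reference for which Algorithm VI performs at least $2k^{n-1}-1$ cycles. Throughout these cycles each of the errors

$$F(x)-\min F,\qquad\min F-s(I)$$

remains greater than $\theta$ times its initial value.

*Proof.* The proof of § 7 supplies a system of $(n-1)(2k+1)$ rows on $E_{n-2}$ with a run of length $k^{n-1}$. Apply § 9 with $\kappa$ so small that $1-2\kappa>\theta$. Along the resulting track both errors lie strictly between $\frac12-\kappa$ and $\frac12$. By § 3B the track and these inequalities persist in a general system of $m$ rows.

For instance, $k=2$ gives $2^n-1$ cycles with $10n-6$ rows. For fixed $n\ge4$ the worst case has order at least $m^{n-1}$, while [*1*, § 26] shows that it has order at most $m^{n+1}$.

**§ 11. Remarks.** *A.* The lower bounds of §§ 7 and 10 hold also for the Tchebycheff problem of minimizing $\max_i|R^i(x)|$, treated as in [*1*, § 18] by means of the $2m$ rows $\pm R^i$.

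*Proof.* Add to all $m$ rows one constant, so large that every row is positive at a minimizer of $F$ and at each of the finitely many vertices and points of the run or track. This affects neither the Haar condition nor the normality condition. The rows $-R^i$ are largest at none of these points, so adjoining them leaves the run or track, and the minimum, unchanged.

*B.* The epigraph of $F$ has only $O(m^{\lfloor(n+1)/2\rfloor})$ vertices for fixed $n$, by the upper bound theorem [*11*]. Hence Algorithm II for $n\ge2$, and Algorithm VI for $n\ge4$, can take more cycles, by a power of $m$, than any method which descends strictly from vertex to vertex of the epigraph.

*C.* The theorems count cycles in terms of $m$ and $n$ alone. The coefficients used here differ greatly in size, and in § 9 the starting point must be taken closer to the origin as the run grows longer. No assertion is made in terms of the number of digits in the data, or about special matrices such as those of polynomial approximation.
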